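\documentclass[9pt,a4paper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\norm#1{\|#1\|}
\def\e{\mathrm{e}}
\def\dd{\mathrm{d}}
\def\R{\mathcal{R}}
\def\E{\mathbb{E}}
\def\B{\mathbf{B}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Optimality of First-Order Time Stepping for the Safety Analysis of Linear Systems with Box Constraints, Under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order approximations of reachable tubes decide whether a continuous-time linear system can enter an unsafe set, up to a margin $\eps$, in a number of time steps proportional to $1/\eps$. We show that, under the Strong Exponential Time Hypothesis (SETH), no algorithm has a better worst-case exponent: for every $\delta>0$, the problem cannot be solved in time $L^{O(1)}\eps^{-(1-\delta)}$, where $L$ is the input length. This holds with unit horizon, a nilpotent system matrix of norm at most one, dimension polylogarithmic in $1/\eps$, and unit cubes as the initial, input, and unsafe sets. For normalized zonotopic data, we give an algorithm with running time $L^{O(1)}(r/\eps+1/\sqrt{\eps})$, where $r$ is the smaller of the radii of the initial and unsafe sets. Under SETH, both terms have optimal exponents. For input-free systems with skew-symmetric matrices and long horizons $T$, the exponent of $T/\eps$ is optimal in the same sense. In contrast, if the three sets are ellipsoids with semi-axes in $[1/\chi,1]$, the normalized problem is solvable in time polynomial in $L$ and $\chi$, and thus polylogarithmic in $1/\eps$.
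\end{abstract}

\section{Introduction}
Reachable tubes are the basic tool for analyzing the safety of dynamical systems with uncertain initial values and inputs \cite{AFG21}. An over-approximation that avoids an unsafe set verifies the system, and an under-approximation that meets it falsifies the system. The accuracy required of either is dictated by the margin $\eps$ by which the system is safe or unsafe. It is therefore important to know how the cost of the analysis must grow as $\eps$ decreases.

For linear time-invariant (LTI) systems, the over-approximation methods in \cite{Girard05,LG10} converge with first order in the time step. Serry and Liu \cite{SerryLiu} obtained first-order convergent under-approximations for full-dimensional initial and input sets, using only approximations of the matrix exponential. They named lower cost and higher accuracy as goals for further work. All these methods use a number of steps of order $1/\eps$. The method in \cite{WKBA23} adapts its parameters to a prescribed error and refines them until the system is verified or falsified. The recent method in \cite{Bjorn26} adapts the step to the safety property, and needs far fewer steps on benchmarks. Non-convex representations, such as polynomial zonotopes, offer another route, although testing them for intersection is NP-hard in general \cite{HLBS23}. These works leave open whether $1/\eps$ is a feature of the methods or of the problem. One might expect the former, since time is a single variable, the flow is analytic, and safety at each fixed time is a convex problem that can be solved at a cost polylogarithmic in $1/\eps$.

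The hardness results for reachability that we are aware of do not settle this question. They concern unbounded horizons \cite{BDJB10}, exact decisions, where the obstacles are number-theoretic \cite{DP21}, or discrete-time piecewise affine dynamics \cite{BBGP16}. The results closest to ours come from global optimization. Quadratic programs with one negative eigenvalue are NP-hard \cite{PV91}, and so is minimizing a product of two linear functions over a polytope \cite{Matsui96}. These reductions store Boolean variables in the digits of one real number, an idea that we borrow. However, they spend many bits of accuracy on each variable and give no sharp exponent. Moreover, one concave quadratic term can be handled with $O(1/\sqrt{\eps})$ convex programs \cite{Vavasis92}, so it cannot explain a cost of $1/\eps$.

In this work, we determine the worst-case exponent of $1/\eps$ in the bounded-time safety problem for LTI systems with zonotopic data, assuming SETH. The main result, Theorem \ref{thm:main}, shows that the exponent one cannot be improved by any algorithm, even when the initial, input, and unsafe sets are unit cubes. Such systems belong to the class studied in \cite{SerryLiu}. The key step is Lemma \ref{lem:bilinear}, which encodes $\nu$ Boolean variables in the time of contact using only $\nu+o(\nu)$ bits of accuracy. Theorem \ref{thm:upper} gives the matching upper bound, and Corollary \ref{cor:exponent} shows how the exponent decreases to $1/2$ as the initial or the unsafe set shrinks to a point. Long horizons and ellipsoidal sets are treated in Section \ref{sec:extensions}. Our lower bounds use growing dimension and unsafe sets defined by many inequalities. They make no claim about fixed dimension or about unsafe half-spaces, such as those considered in \cite{Bjorn26}.

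\section{Preliminaries}
We write $[a;b]=[a,b]\cap\mathbb{Z}$. The symbol $\norm{\cdot}$ denotes the maximum norm and its induced matrix norm, and $\B$ is the corresponding closed unit ball. For non-empty compact sets $M,M'\subseteq\mathbb{R}^n$, let $\norm{M}=\max_{x\in M}\norm{x}$ and $M\pm M'=\{x\pm y\mid x\in M,\,y\in M'\}$. The least distance between a point of $M$ and a point of $M'$ is $\dist(M,M')$, and the Hausdorff distance is $\mathfrak{d}(M,M')$. The support function of $M$ is $h_M(\ell)=\max_{x\in M}\ell^\top x$. A zonotope is a set $c+G\B$, where $G$ has any number of columns; its center is $c$ and its radius is $\norm{G}$. A \emph{unit cube} is a translate of $[0,1]^n$. For an affine function $f$, $\norm{f}_1$ is the sum of the absolute values of its coefficients, including the constant term.

Running times count bit operations. The real roots of a rational polynomial can be isolated and approximated in polynomial time \cite[Ch.~10]{BPR06}. We also use the following consequence of the ellipsoid method.

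\begin{lemma}\label{lem:GLS}
Let $S\subseteq\mathbb{R}^n$ be non-empty, compact, and convex, with a known bound $\norm{S}\leq M$. Suppose that an oracle evaluates $h_S$ at rational points to any requested accuracy. Then the distance from $0$ to $S$, in the maximum or the Euclidean norm, can be computed to accuracy $\delta$ in oracle time polynomial in $n$, $\log M$, and $\log(1/\delta)$.
\end{lemma}
\begin{proof}
The distance is the negative of the minimum of the convex Lipschitz function $h_S$ over the dual unit ball. Apply \cite[Theorem~4.3.13]{GLS88}.
\end{proof}

A $\kappa$-CNF formula is a conjunction of clauses with at most $\kappa$ literals each. SETH \cite{IP01} asserts that, for every $\delta>0$, there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. Throughout, $\kappa$ is fixed and repeated clauses are removed, so a formula has size $\nu^{O(1)}$. If SETH is assumed for randomized algorithms, our lower bounds apply to them as well.

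\section{System Description and Problem Formulation}
Consider the system
\begin{equation}\label{eq:system}
\dot{x}(t)=Ax(t)+u(t),\quad t\in[0,T],
\end{equation}
with $x(t)\in\mathbb{R}^n$, $x(0)\in X_0$, and measurable inputs $u(t)\in U$. Its reachable set at time $t$ is
$$
\R(t)=\e^{tA}X_0+\int_0^t\e^{\sigma A}U\,\dd\sigma,
$$
and its reachable tube over an interval $I$ is $\R(I)=\bigcup_{t\in I}\R(t)$. Let $Y$ be an unsafe set. Except in Theorem \ref{thm:ellipsoid}, the sets $X_0$, $U$, and $Y$ are zonotopes, possibly degenerate.

\begin{definition}[Safety problem]
An instance consists of $A$, $X_0$, $U$, $Y$, $T$, and a margin $0<\eps\leq1$, all given by rational numbers of total binary length $L$. It is \emph{unsafe} if $\R([0,T])$ meets $Y$, and \emph{$\eps$-safe} if $\R([0,T])$ does not meet $Y+\eps\B$. An algorithm solves the safety problem if it distinguishes these two cases. On all other instances, it may give either answer.
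\end{definition}

An instance is \emph{normalized} if
$$
T=1,\quad\norm{A}\leq1,\quad\norm{X_0},\norm{U},\norm{Y}\leq2.
$$
This excludes stiffness, long horizons, and large sets as sources of difficulty. A factor $L^{O(1)}$ in a running time allows any polynomial dependence on the dimension, the numbers of generators, and $\log(1/\eps)$. We aim to find the best exponent of $1/\eps$ that can accompany such a factor.

\begin{remark}[Falsification]\label{rem:robust}
Replace $Y$ by $Y'=Y+(\eps/2)\B$. An $\eps$-safe instance then keeps the margin $\eps/2$. In an unsafe instance, some reachable state has its whole $\eps/2$-neighborhood in $Y'$, so every under-approximation of the tube with Hausdorff error less than $\eps/2$ meets $Y'$. Hence, our lower bounds also apply to detecting such robust violations, which is a main application in \cite{SerryLiu}.
\end{remark}

\section{Time-Stepping Method}
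In this section, the instance is normalized and $r$ is the smaller of the radii of $X_0$ and $Y$. Let $c$ be the center of a set attaining this minimum. Define $V(t)=\e^{tA}(Ac+U)$ if this set is $X_0$, and $V(t)=Ac+U$ if it is $Y$. The next lemma replaces one time step by one convex problem.

\begin{lemma}\label{lem:step}
Let $0\leq t<t+\tau\leq1$, and define
$$
C(t)=\R(t)+\operatorname{conv}(\{0\}\cup\tau V(t)),\quad\Delta=6r\tau+12\tau^2.
$$
Then $d^*=\dist(\R([t,t+\tau]),Y)$ satisfies
$$
d^*/3-\Delta\leq\dist(C(t),Y)\leq3d^*+\Delta.
$$
\end{lemma}
\begin{proof}
Let $s\in[0,\tau]$. We have $\norm{\e^{\pm sA}-I}\leq2s$ and $\norm{\e^{\pm sA}-I\mp sA}\leq s^2$. Let $Z\in\{X_0,Y\}$ be the chosen set with center $c$ and radius $r$. Since $U$ is convex,
\begin{align*}
\mathfrak{d}(\e^{\pm sA}Z,\,Z\pm sAc)&\leq2rs+2s^2,\\
\mathfrak{d}\Big(\int_0^s\e^{\pm\sigma A}U\,\dd\sigma,\,sU\Big)&\leq2s^2.
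\end{align*}
If $Z=X_0$, write
$$
\R(t+s)=\e^{tA}\Big(\e^{sA}X_0+\int_0^s\e^{\sigma A}U\dd\sigma\Big)+\int_0^t\e^{\sigma A}U\dd\sigma.
$$
It follows that $\R(t+s)-Y$ is within Hausdorff distance $\Delta$ of $\R(t)+sV(t)-Y$. If $Z=Y$, the same is true of
$$
\e^{-sA}(\R(t+s)-Y)=\R(t)+\int_0^s\e^{-\sigma A}U\dd\sigma-\e^{-sA}Y.
$$
The map $\e^{-sA}$ changes distances to the origin by a factor of at most $3$. Finally, $C(t)$ is the union of the sets $\R(t)+sV(t)$ over $s\in[0,\tau]$, so minimizing over $s$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Normalized instances of the safety problem can be solved in time $L^{O(1)}(r/\eps+1/\sqrt{\eps})$, and thus in time $L^{O(1)}/\eps$.
\end{theorem}
\begin{proof}
Take $N=\lceil108r/\eps\rceil+\lceil15/\sqrt{\eps}\rceil$ and $\tau=1/N$, so that $\Delta\leq\eps/9$. By Lemma \ref{lem:step}, the minimum of $\dist(C(i\tau),Y)$ over $i\in[0;N-1]$ is at most $\eps/9$ for unsafe instances and at least $2\eps/9$ for $\eps$-safe ones. It suffices to compute these $N$ distances to accuracy $\eps/20$. The support function of $C(t)-Y$ is
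\begin{multline*}
h_{X_0}(\e^{tA^\top}\ell)+\int_0^t h_U(\e^{\sigma A^\top}\ell)\,\dd\sigma\\
+\tau\max\{0,h_{V(t)}(\ell)\}+h_Y(-\ell),
\end{multline*}
and $h_{c+G\B}(\ell)=\ell^\top c+\sum_j|(G^\top\ell)_j|$. To evaluate it to accuracy $\delta$, replace the exponential by a Taylor polynomial of degree $O(\log(2+n\norm{\ell}/\delta))$. What remains are values and integrals of rational polynomials and of their absolute values, which can be approximated in polynomial time by isolating roots. By Lemma \ref{lem:GLS}, each distance costs $L^{O(1)}$ operations. The last claim holds as $r\leq2$.
\end{proof}

The ellipsoid method serves here to keep the cost of each step polylogarithmic in $1/\eps$. It is not proposed as a practical implementation.

\section{Proposed Reduction}\label{sec:reduction}
We now derive the main lower bound. We first translate a formula into linear inequalities that depend on one scalar parameter, and then let time play the role of that parameter.

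\subsection{Encoding assignments by local distributions}
Let $\varphi$ be a $\kappa$-CNF formula in $\nu\geq2$ variables, and set
$$
b=2^{\lceil\log_2\nu\rceil},\quad k=\lceil\nu/\log_2b\rceil,\quad\beta=4b.
$$
After adding unused variables, split the variables into $k$ blocks of size $\log_2b$. An assignment is then a string of digits $a\in\Sigma^k$, where $\Sigma=[0;b-1]$. Blocks are used because a constant factor lost in each block is harmless: for every constant $C\geq1$,
\begin{equation}\label{eq:count}
(Cb)^k=2^{\nu+O(\nu/\log\nu)}.
\end{equation}
The choice of $\beta$ gives, for every $i\geq0$,
\begin{equation}\label{eq:tail}
(b-1)\sum_{j>i}\beta^{-j}\leq\beta^{-i}/4.
\end{equation}

Following the lifting idea of \cite{SA90}, consider real arrays $p_i$ on $\Sigma$ and $p_{ij}$ on $\Sigma^2$, for $i,j\in[1;k]$ with $i<j$. We require that each $p_i$ sums to one and that $p_{ij}$ has marginals $p_i$ and $p_j$. The entries $p_i(d)$ and $p_{ij}(d,d')$ with $d,d'\neq0$ can be chosen freely, and they determine all the others. We collect them in a vector $z\in\mathbb{R}^m$, $m\leq k^2b^2$, so that every entry is an affine function of $z$. Let $P\subseteq[0,1]^m$ be the polytope on which all entries are non-negative.

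\begin{lemma}\label{lem:round}
If all entries determined by $z\in\mathbb{R}^m$ are at least $-\eta$, where $\eta\geq0$, then there is $\hat z\in P$ with $\norm{z-\hat z}\leq b^2\eta$.
\end{lemma}
\begin{proof}
The uniform distributions define a point $z^\circ\in P$ whose entries are at least $b^{-2}$. The point $\hat z=(z+b^2\eta z^\circ)/(1+b^2\eta)$ lies in $P$, and $z-\hat z=b^2\eta(\hat z-z^\circ)$.
\end{proof}

Let $d_1,\dots,d_k$ be formal digit variables. For a function of $d_i$, or of $d_i$ and $d_j$, the symbol $\E$ denotes its sum against $p_i$, or against $p_{ij}$. Sums of such functions are evaluated term by term, and the result is affine in $z$. We do not assume that the $p_{ij}$ come from a joint distribution of all the digits. Define
$$
D_{k_0}=\sum_{i=1}^{k_0}\beta^{-i}d_i\quad(k_0\in[0;k]),\qquad D=D_k.
$$
An assignment $a$ defines a point $z(a)\in P$ made of point masses, at which $\E$ is evaluation at $a$. By \eqref{eq:tail}, $D(a)\in[0,1/4]$.

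For a clause of $\varphi$, let $\Sigma_i\subseteq\Sigma$ be the set of values of block $i$ that make one of its literals true. The \emph{clause function} is $1-\sum_i\sum_{d\in\Sigma_i}p_i(d)$. Let $\mathcal{C}$ be the list of all clause functions and of the negatives of all entries. If $a$ satisfies $\varphi$, then every function in $\mathcal{C}$ is non-positive at $z(a)$. A converse holds for distributions that are close to point masses.

\begin{lemma}\label{lem:decode}
Let $z\in P$, and suppose that all clause functions are at most $1/2$ at $z$. If $a\in\Sigma^k$ and $\sum_i(1-p_i(a_i))\leq1/4$, then $a$ satisfies $\varphi$.
\end{lemma}
\begin{proof}
If $a$ violates a clause, then $a_i\notin\Sigma_i$ for all $i$, so the function of that clause is at least $3/4$.
\end{proof}

\subsection{Forcing point masses with one parameter}
At $z(a)$, the equations $\E[\mathbf{1}_{d_i=d}\,D]=s\,p_i(d)$ hold for all $i$ and $d$, with $s=D(a)$. They say that the conditional mean of $D$, given any single digit, is always the same number. The next lemma shows that this forces point masses, with a tolerance that is nearly the weight $\beta^{-k}$ of the last digit.

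\begin{lemma}\label{lem:bilinear}
Let $z\in P$, $s\in\mathbb{R}$, and $k_0\in[0;k]$. Suppose that
\begin{equation}\label{eq:bilinear}
\big|\E[\mathbf{1}_{d_i=d}\,D_{k_0}]-s\,p_i(d)\big|\leq\eta,\quad i\in[1;k_0],\ d\in\Sigma.
\end{equation}
Then there are digits $a_i$ such that $1-p_i(a_i)\leq b(3\beta)^i\eta$ for all $i\in[1;k_0]$.
\end{lemma}
\begin{proof}
Let $a_i\in\Sigma$ be a median of $p_i$, and set $\xi_i=\E|d_i-a_i|$. As digits are integers, $1-p_i(a_i)\leq\xi_i$. Define $\sigma_i(d)=\operatorname{sign}(d-a_i)$ for $d\neq a_i$. The probabilities of $d_i>a_i$ and $d_i<a_i$ differ by at most $p_i(a_i)$, so we can choose $\sigma_i(a_i)\in[-1,1]$ such that $\E\sigma_i(d_i)=0$. This choice also gives
$$
\E|\sigma_i(d_i)|\leq2(1-p_i(a_i))\leq2\xi_i.
$$
Multiply the expression inside the absolute value in \eqref{eq:bilinear} by $\sigma_i(d)$, and sum over $d$. The parameter $s$ cancels, leaving
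\begin{equation}\label{eq:sum}
\Big|\sum_{j\leq k_0}\beta^{-j}\E[\sigma_i(d_i)d_j]\Big|\leq b\eta.
\end{equation}
Because $\sigma_i$ has mean zero, any constant may be subtracted from $d_j$ in each term. Subtract $a_j$ when $j\leq i$, and $(b-1)/2$ when $j>i$. This yields
\begin{align*}
\E[\sigma_i(d_i)d_i]&=\xi_i,\\
|\E[\sigma_i(d_i)d_j]|&\leq\xi_j&&(j<i),\\
|\E[\sigma_i(d_i)d_j]|&\leq(b-1)\xi_i&&(j>i).
\end{align*}
Let $S_i=b\eta+\sum_{j\leq i}\beta^{-j}\xi_j$. By \eqref{eq:tail} and \eqref{eq:sum}, $\frac34\beta^{-i}\xi_i\leq S_{i-1}$. Hence, $S_i\leq3S_{i-1}$, and $\beta^{-i}\xi_i\leq S_i\leq3^ib\eta$.
\end{proof}

\begin{corollary}\label{cor:param}
In time $\nu^{O(1)}$, one can compute affine functions $f_j,g_j$ on $\mathbb{R}^m$, $j\in[1;q]$, with $\norm{f_j}_1,\norm{g_j}_1\leq1$, and a rational number $\gamma=2^{-\nu-o(\nu)}\leq1$, such that:
\begin{enumerate}
\item[(a)] If $\varphi$ is satisfiable, then there are $z\in[0,1]^m$ and $s\in[0,1/4]$ with $f_j(z)+sg_j(z)\leq0$ for all $j$.
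\item[(b)] If there are $z\in\mathbb{R}^m$ and $s\in[-1,1]$ with $f_j(z)+sg_j(z)\leq\gamma$ for all $j$, then $\varphi$ is satisfiable.
\end{enumerate}
\end{corollary}
\begin{proof}
Write the functions in $\mathcal{C}$ and the functions $\pm(\E[\mathbf{1}_{d_i=d}D]-sp_i(d))$ in the form $f(z)+sg(z)$. Compute an integer $K=\nu^{O(1)}$ that bounds all the norms $\norm{f}_1$ and $\norm{g}_1$, and divide the functions by $K$. Set
$$
\gamma=\big(12kb^3K^2(3\beta)^k\big)^{-1},
$$
which is $2^{-\nu-o(\nu)}$ by \eqref{eq:count}. For (a), take $z=z(a)$ and $s=D(a)$, where $a$ satisfies $\varphi$.

For (b), Lemma \ref{lem:round} gives $\hat z\in P$ with $\norm{z-\hat z}\leq b^2K\gamma$. At $(\hat z,s)$, each function before division by $K$ is at most $K\gamma+2b^2K^2\gamma\leq\eta$, where $\eta=3b^2K^2\gamma$. Lemma \ref{lem:bilinear}, applied at $\hat z$, provides an assignment $a$ with
$$
\sum_i(1-p_i(a_i))\leq kb(3\beta)^k\eta=1/4.
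$$
As $\eta\leq1/2$, this assignment satisfies $\varphi$ by Lemma \ref{lem:decode}.
\end{proof}

\subsection{Realization by a linear system}
Integrating a constant state $z$ twice produces $tz$ and $t^2z/2$, which supplies the products in Corollary \ref{cor:param}. A full-dimensional input set, however, allows every state to move. We arrange that the inputs can only increase $z$, and we detect any increase by comparing two of its time averages.

\begin{theorem}\label{thm:main}
From a $\kappa$-CNF formula $\varphi$ in $\nu$ variables, one can compute in time $\nu^{O(1)}$ a normalized instance in which $X_0$, $U$, and $Y$ are unit cubes, $A^3=0$, and $\eps=2^{-\nu-o(\nu)}$. The instance is unsafe if $\varphi$ is satisfiable, and $\eps$-safe otherwise.

Consequently, the safety problem is NP-hard on normalized instances with unit cubes. Under SETH, it cannot be solved on them in time $L^{O(1)}\eps^{-(1-\delta)}$ for any $\delta>0$.
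\end{theorem}
\begin{proof}
Use the data of Corollary \ref{cor:param}, and set $\eps=\gamma/(576m)$. For $\zeta=(z_0,z)\in\mathbb{R}\times\mathbb{R}^m$, define
$$
\psi(\zeta)=\frac18\Big(z_0+\frac1m\sum_{i=1}^mz_i-1\Big).
$$
Define $q+2$ pairs of affine functions of $\zeta$ by
\begin{gather*}
(F_j,G_j)=\big(f_j/8-g_j/16,\;g_j/2\big),\quad j\in[1;q],\\
(F_{q+1},G_{q+1})=(\psi,0),\quad(F_{q+2},G_{q+2})=(0,-\psi).
\end{gather*}
Each of these functions has $\norm{\cdot}_1\leq1/2$. Moreover,
\begin{equation}\label{eq:FG}
F_j+\tfrac t4G_j=\tfrac18\big(f_j+(t-\tfrac12)g_j\big),\quad j\in[1;q].
\end{equation}
The state consists of $\zeta$, a clock $c$, and scalars $v_j,w_j$ for $j\in[1;q+2]$. The dynamics are
\begin{align*}
\dot\zeta&=\hat u_\zeta,&\dot v_j&=G_j(\zeta)+\hat u_{v_j},\\
\dot c&=-1+\hat u_c,&\dot w_j&=F_j(\zeta)+\tfrac12v_j+\hat u_{w_j},
\end{align*}
where $\hat u(t)\in[0,1]^n$. Collect the constant terms in a vector $\bar u$. We obtain system \eqref{eq:system} with $U=\bar u+[0,1]^n$, $\norm{A}\leq1$, and $A^3=0$. Let $X_0=[0,1]^n$, and let $Y$ be given by
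$$
\zeta\in[0,1]^{m+1},\ \ c\in[-\tfrac32,-\tfrac12],\ \ v_j\in[-\tfrac12,\tfrac12],\ \ w_j\in[-1,0].
$$
This instance is normalized.

Suppose that $\varphi$ is satisfiable, and take $(z,s)$ from Corollary \ref{cor:param}(a). Choose $z_0\in[0,1]$ with $\psi(z_0,z)=0$. Start at $\zeta=(z_0,z)$ with all other states zero, and apply $\hat u=0$. At time $t=s+1/2$, we have $c=-t$, $v_j=tG_j(\zeta)$, and $w_j=t(F_j+\frac t4G_j)(\zeta)$. By \eqref{eq:FG}, $w_j\in[-1,0]$ for $j\leq q$, and $w_{q+1}=w_{q+2}=0$. Thus, this state lies in $Y$.

Conversely, suppose that some trajectory is in $Y+\eps\B$ at a time $t\in[0,1]$. Since $-t\leq c(t)\leq-1/2+\eps$, we have $t\geq1/4$. Introduce the averages
$$
\zeta'=\frac1t\int_0^t\zeta(\sigma)\dd\sigma,\qquad\zeta''=\frac2{t^2}\int_0^t(t-\sigma)\zeta(\sigma)\dd\sigma,
$$
and denote their $z$-parts by $z'$ and $z''$. The initial values and $\hat u$ are non-negative, and affine functions commute with averages. Therefore, for all $j\in[1;q+2]$,
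\begin{equation}\label{eq:w}
tF_j(\zeta')+\tfrac{t^2}4G_j(\zeta'')\leq w_j(t)\leq\eps.
\end{equation}
The last two indices give $\psi(\zeta')\leq4\eps$ and $-\psi(\zeta'')\leq64\eps$. Every component of $\zeta$ is non-decreasing, so, componentwise,
$$
\zeta'-\zeta''=\frac1{t^2}\int_0^t(2\sigma-t)\big(\zeta(\sigma)-\zeta(t/2)\big)\dd\sigma\geq0.
$$
All linear coefficients of $\psi$ are at least $1/(8m)$. Hence,
$$
\norm{z'-z''}\leq8m\big(\psi(\zeta')-\psi(\zeta'')\big)\leq544m\eps.
$$
For $j\leq q$, replacing $\zeta''$ by $\zeta'$ changes the left side of \eqref{eq:w} by at most $68mt^2\eps$. With $s=t-1/2$, identity \eqref{eq:FG} now gives
$$
f_j(z')+sg_j(z')\leq8\eps/t+544mt\eps\leq576m\eps=\gamma.
$$
By Corollary \ref{cor:param}(b), $\varphi$ is satisfiable.

Taking $\kappa=3$ proves NP-hardness. Finally, $L=\nu^{O(1)}$, so an algorithm with running time $L^{O(1)}\eps^{-(1-\delta)}$ would decide $\kappa$-CNF satisfiability in time $2^{(1-\delta)\nu+o(\nu)}$ for every $\kappa$. This contradicts SETH.
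\end{proof}

The unsafe trajectory above uses $\hat u=0$, so the theorem remains true if $U$ is replaced by the single point $\bar u$.

\begin{remark}[Higher-order methods]
Suppose that, for each $N$, a method approximates the tube of a normalized instance with Hausdorff error $L^{O(1)}N^{-p}$. Suppose also that the approximation, and its distance to a box up to the same error, can be computed in time $N(L\log N)^{O(1)}$. Then the safety problem is solvable in time $L^{O(1)}\eps^{-1/p}$, and SETH implies $p\leq1$. This applies to every set representation and step-size rule. In this sense, the order of convergence for tubes in \cite{SerryLiu} is the best possible.
\end{remark}

\section{Small Initial or Unsafe Sets}
When $X_0$ or $Y$ is a point, Theorem \ref{thm:upper} gives the exponent $1/2$. We show that this is optimal even when both are points. The products $sz$ are no longer available, so we use a variance, in the spirit of \cite{PV91,Matsui96}.

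\begin{lemma}\label{lem:variance}
For every $z\in P$, there is $a\in\Sigma^k$ with
$$
\sum_i(1-p_i(a_i))\leq4\beta^{2k}\big(\E[D^2]-(\E D)^2\big).
$$
\end{lemma}
\begin{proof}
Let $a_i$ be a most likely digit under $p_i$, and let $\xi_i$ be the variance of $p_i$. For independent digits $d,d'$ with law $p_i$, the mean of $|d-d'|$ is at most the mean of $(d-d')^2$, which is $2\xi_i$. Thus, $\E|d_i-\E d_i|\leq2\xi_i$ and $1-p_i(a_i)\leq\Pr(d\neq d')\leq2\xi_i$. For $j>i$, the covariance under $p_{ij}$ has absolute value
$$
\big|\E[(d_i-\E d_i)(d_j-\tfrac{b-1}2)]\big|\leq(b-1)\xi_i.
$$
Expanding the square and using \eqref{eq:tail}, we obtain $\E[D^2]-(\E D)^2\geq\frac12\sum_i\beta^{-2i}\xi_i$, which proves the claim.
\end{proof}

\begin{theorem}\label{thm:points}
From a $\kappa$-CNF formula $\varphi$ in $\nu$ variables, one can compute in time $\nu^{O(1)}$ a normalized instance in which $X_0$ is a point, $Y=\{0\}$, $U$ is a unit cube, $A^2=0$, and $\eps=2^{-2\nu-o(\nu)}$. The instance is unsafe if $\varphi$ is satisfiable, and $\eps$-safe otherwise. Under SETH, such instances cannot be solved in time $L^{O(1)}\eps^{-(1/2-\delta)}$ for any $\delta>0$.
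\end{theorem}
\begin{proof}
Consider the functions in $\mathcal{C}$ together with $\pm(\E D-s)$ and $\E[D^2]-y$. These are affine in $(z,s,y)\in\mathbb{R}^{m+2}$. Divide them by an integer $K=\nu^{O(1)}$ to obtain functions $f_j$ with $\norm{f_j}_1\leq1$. Set $\gamma=(112b^2K^2\beta^{2k})^{-1}$ and $\eps=\gamma/32$.

We claim that $\varphi$ is satisfiable if there are $z$, $s$, and $y$ with
\begin{equation}\label{eq:quad}
|s|\leq1,\quad y\leq s^2+\gamma,\quad f_j(z,s,y)\leq\gamma\ \text{ for all }j.
\end{equation}
Indeed, Lemma \ref{lem:round} gives $\hat z\in P$ at which the undivided functions are at most $\eta=2b^2K^2\gamma$. At that point, $\E[D^2]\leq s^2+\gamma+\eta$ and $(\E D)^2\geq s^2-2\eta$. The difference is at most $7b^2K^2\gamma=\beta^{-2k}/16$, so Lemmas \ref{lem:variance} and \ref{lem:decode} apply.

Take states $\zeta\in\mathbb{R}^{m+1}$, indexed from $0$, with $\zeta(0)=0$ and $\dot\zeta\in[-\frac12,\frac12]^{m+1}$. Let $J=\int_0^t\zeta(\sigma)\dd\sigma$, and substitute
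$$
z_i=32J_i\ \ (i\in[1;m]),\quad s=t-\tfrac12,\quad y=8J_0-t+\tfrac14.
$$
Then $f_j(z,s,y)/32=\alpha_j+\alpha_j't+M_jJ$, where $|\alpha_j|,|\alpha_j'|\leq1/32$ and the row vector $M_j$ has absolute sum at most one. Add states $w_j$ with
$$
w_j(0)=\alpha_j,\quad\dot w_j=M_j\zeta+\alpha_j'+\hat u_j,\quad\hat u_j\in[0,1].
$$
This defines a normalized instance of the stated form, and
$$
w_j(t)=f_j(z,s,y)/32+\int_0^t\hat u_j\,\dd\sigma.
$$

Suppose that $a$ satisfies $\varphi$, and take $t=D(a)+1/2$. Triangular profiles with $\zeta(t)=0$ realize every $J\in[0,t^2/8]^{m+1}$, and $t^2/8\geq1/32$. We can therefore obtain $z=z(a)$ and $y=s^2$. Then $f_j(z,s,y)\in[-1,0]$, and the constant input $\hat u_j=-f_j(z,s,y)/(32t)$ gives $w_j(t)=0$. Thus, the origin is reached.

Conversely, suppose that the state has norm at most $\eps$ at a time $t\leq1$. Then $\zeta_0(\sigma)\leq\frac12\min\{\sigma,t-\sigma\}+\eps$ on $[0,t]$. This gives $J_0\leq t^2/8+\eps$, and so $y\leq s^2+8\eps$. Also, $f_j(z,s,y)\leq32w_j(t)\leq\gamma$. Hence, \eqref{eq:quad} holds and $\varphi$ is satisfiable. The last claim follows from \eqref{eq:count}, as in Theorem \ref{thm:main}.
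\end{proof}

In particular, it is NP-hard to decide whether inputs from a given box can steer a given state of \eqref{eq:system} to the origin within unit time. The box here does not contain the zero input. If it did, the times at which the origin can be reached would form a half-line, and only $t=1$ would need to be tested.

We can now state the exponent for every size of the initial and unsafe sets.

\begin{corollary}\label{cor:exponent}
Fix a rational $\alpha\geq0$, and let $p=\max\{1-\alpha,1/2\}$. Normalized instances with $r\leq\eps^\alpha$ can be solved in time $L^{O(1)}\eps^{-p}$. Under SETH, they cannot be solved in time $L^{O(1)}\eps^{-(p-\delta)}$ for any $\delta>0$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:upper} gives the upper bound, and Theorem \ref{thm:points} gives the lower bound for $\alpha\geq1/2$. Let $\alpha<1/2$ and, without loss of generality, $\delta<p$. Take an instance from Theorem \ref{thm:main}, with margin $\eps_0$. Multiply its three sets and its margin by the largest power of two $\theta\leq\eps_0^{\alpha/(1-\alpha)}$. The answer is unchanged. The new margin $\eps=\theta\eps_0$ satisfies $r\leq\theta\leq\eps^\alpha$ and $\eps\geq\eps_0^{1/(1-\alpha)}/2$. Hence, $\eps^{-(p-\delta)}\leq2\eps_0^{-(1-\delta)}$, and Theorem \ref{thm:main} applies.
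\end{proof}

\section{Long Horizons and Ellipsoidal Sets}\label{sec:extensions}
We finish with two results that show how far the lower bound extends. Their proofs are given in the Appendix.

\subsection{Long horizons}
Over a long horizon, uniform time stepping takes a number of steps of order $T/\eps$. One might hope to locate the critical times coarsely and refine only there, at a cost closer to $T+1/\eps$. Under SETH, this is impossible in the worst case, already for undamped oscillators.

\begin{theorem}\label{thm:horizon}
Consider instances with $U=\{0\}$, $A^\top=-A$, $\norm{A}\leq1$, $\norm{X_0},\norm{Y}\leq2$, and $T\geq1$. They can be solved in time $L^{O(1)}T/\eps$. Under SETH, for every rational $\alpha>0$ and every $\delta>0$, they cannot be solved in time $L^{O(1)}(T/\eps)^{1-\delta}$, even when $Y$ is a box and $T=\eps^{-\alpha+o(1)}$.
\end{theorem}

\subsection{Ellipsoidal sets}
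The framework of \cite{SerryLiu} admits affine images of the unit ball of any norm. Theorem \ref{thm:main} uses balls of the maximum norm. For the Euclidean norm, the dependence on $\eps$ is exponentially better, provided that the sets are not too thin.

\begin{theorem}\label{thm:ellipsoid}
Let $T=1$, and let $A$ have spectral norm at most one. Suppose that each of $X_0$, $U$, and $Y$ is given as $\{c+Gx\mid\norm{x}_2\leq1\}$, where $\norm{c}_2\leq1$ and $G$ is a square matrix with singular values in $[1/\chi,1]$, for a given integer $\chi\geq1$. Then the safety problem can be solved in time $(\chi L)^{O(1)}$.
\end{theorem}

\section{Conclusion}
We determined, under SETH, the worst-case exponent of the inverse margin in the bounded-time safety analysis of LTI systems with normalized zonotopic data. It is one for unit cubes, matching first-order time stepping, and it decreases to one half as the initial or the unsafe set shrinks. For well-conditioned ellipsoids, the dependence on the margin is polylogarithmic. Thus, under SETH, a method with a better guarantee than first-order time stepping must exploit additional structure, such as curvature of the sets, low dimension, or a simple unsafe set. The case of arbitrarily thin ellipsoids, and the joint dependence on $T$ and $\eps$ in the presence of inputs, are not settled here.

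\appendix
\begin{proof}[Proof of Theorem \ref{thm:horizon}]
Since $\e^{tA}$ is orthogonal, the function $t\mapsto\dist(\R(t),Y)$ is Lipschitz with constant $2n$. It suffices to evaluate it to accuracy $\eps/8$ on a grid of spacing at most $\eps/(8n)$. Each evaluation is a linear program, once $\e^{tA}$ has been approximated by scaling and squaring. By orthogonality, $O(\log(2nT/\eps))$ bits of precision suffice. This proves the upper bound.

For the lower bound, we store some of the digits in the phases of slow oscillators. Encoding assignments by phases is a known device; see \cite{BP02,BDJB10}. With the notation of Section \ref{sec:reduction}, set
$$
k_0=\lceil k/(1+\alpha)\rceil,\quad\Lambda=64b,\quad T=\Lambda^{k-k_0},
$$
and $\theta_j=\Lambda^{-j}t$ for $j\in[0;k-k_0]$. We require the following expressions to be non-positive:
\begin{enumerate}
\item $-\sin\theta_j$ and $\sin\theta_j-\cos\theta_j$, for every $j$;
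\item $f(z)\cos t$, for $f\in\mathcal{C}$;
\item $\pm\big(\E[\mathbf{1}_{d_i=d}D_{k_0}]\cos t-p_i(d)\sin t\big)$, for $i\leq k_0$ and $d\in\Sigma$;
\item $p_{k_0+j}(d)\big(\frac db\cos\theta_j-\sin\theta_j\big)$ and $p_{k_0+j}(d)\big(\sin\theta_j-\frac{2d+1}{2b}\cos\theta_j\big)$, for $j\geq1$ and $d\in\Sigma$.
\end{enumerate}
Each expression has the form $F(z)\cos\theta_j+G(z)\sin\theta_j$, with $\norm{F}_1,\norm{G}_1\leq K$ for an integer $K=\nu^{O(1)}$. For each one, take an oscillator $(\dot v,\dot w)=\Lambda^{-j}(w,-v)$ with initial value $(F(z),G(z))/(2K)$. Then $2Kv(t)$ equals the expression. As $z$ ranges over $[0,1]^m$, the joint initial values form a zonotope $X_0$, and all states remain in $\B$. Let $Y$ be the product of the boxes $[-2,0]\times[-1,1]$, and set
$$
\eta=\big(160kb^4K(3\beta)^{k_0}\big)^{-1},\quad\eps=\eta/(2K).
$$
By \eqref{eq:count}, $T/\eps=2^{\nu+o(\nu)}$ and $T=\eps^{-\alpha+o(1)}$.

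Suppose that $a$ satisfies $\varphi$, and take $z=z(a)$. The conditions with phase $\theta_0$ hold whenever $t\equiv\arctan D_{k_0}(a)$ modulo $2\pi$. For $j\geq1$, those with phase $\theta_j$ hold on a $2\pi\Lambda^j$-periodic family of intervals, the first of which lies in $[0,\Lambda^j]$. As $\arctan'\geq1/2$ on $[0,1]$, these intervals have length at least $\Lambda^j/(4b)=16\Lambda^{j-1}$. This exceeds two periods of level $j-1$. Each interval of level $j$ thus contains a whole interval of level $j-1$, or an admissible time if $j=1$. Descending through the levels gives $t\in[0,T]$ at which the state lies in $Y$.

Conversely, suppose that a trajectory enters $Y+\eps\B$. Then all the expressions are at most $\eta$ for some $z$ and $t$. As $\eta<1/10$, item 1 forces $\cos\theta_j\geq1/2$ for all $j$. By item 2 and Lemma \ref{lem:round}, there is $\hat z\in P$ with $\norm{z-\hat z}\leq2b^2\eta$. At $\hat z$, all the expressions are at most $\eta'=5b^2K\eta$, and the clause functions are at most $2\eta'\leq1/2$.

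Item 3 and Lemma \ref{lem:bilinear}, with $s=\tan t$, give digits $a_i$ with $1-p_i(a_i)\leq2b(3\beta)^{k_0}\eta'$ for $i\leq k_0$. Now let $i=k_0+j$ with $j\geq1$, and let $d<d'$. One of the numbers $\tan\theta_j-\frac{2d+1}{2b}$ and $\frac{d'}b-\tan\theta_j$ is at least $1/(4b)$. By item 4, $\min\{p_i(d),p_i(d')\}\leq8b\eta'$. A most likely digit $a_i$ therefore has $1-p_i(a_i)\leq8b^2\eta'$. Altogether,
$$
\sum_i(1-p_i(a_i))\leq8kb^2(3\beta)^{k_0}\eta'=1/4,
$$
so $\varphi$ is satisfiable by Lemma \ref{lem:decode}. The conclusion follows as in Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ellipsoid}]
In this proof, $|\cdot|$ is the Euclidean norm, and $c_0$ and $C$ denote positive absolute constants whose values may change. Let $\mu=\chi^{-2}$, and let $G$ be the matrix defining $Y$. At $\ell\neq0$, the second derivative of $|G^\top\ell|$ in a direction $v$ is
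$$
\min_{\lambda\in\mathbb{R}}\frac{|G^\top(v-\lambda\ell)|^2}{|G^\top\ell|}\geq\mu\min_{\lambda\in\mathbb{R}}\frac{|v-\lambda\ell|^2}{|\ell|}.
$$
Hence, the non-negative homogeneous function $|G^\top\ell|-\mu|\ell|$ is convex. It follows that
$$
\omega(t,\ell)=h_{\R(t)}(\ell)+h_Y(-\ell)-\mu|\ell|
$$
is the support function of a compact convex set $S(t)$, and that $\R(t)-Y$ is the Euclidean $\mu$-neighborhood of $S(t)$. Let $\rho(t)\leq C$ be the Euclidean distance from $0$ to $S(t)$. Unsafe instances have $\min\rho\leq\mu$, and $\eps$-safe ones have $\min\rho\geq\mu+\eps$. It suffices to approximate $\min\rho^2$ within $\eps^2/3$.

\emph{Analyticity.} Define $H(t,\ell)=\omega(t,\ell)+\ell^\top\ell/2$. Its minimum over $\ell$ is $-\rho(t)^2/2$, and is attained at a unique point, of norm $\rho(t)$. Fix $t_0\in[0,1]$ with $\rho(t_0)\geq\mu/2$, and let $\ell_0$ be the minimizer at $t_0$. Write the input part of $\omega$ as $t\int_0^1h_U(\e^{t\sigma A^\top}\ell)\dd\sigma$. Then the only terms in $H$ that are not entire are square roots of functions of the form
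$$
\ell^\top\e^{t\sigma A}QQ^\top\e^{t\sigma A^\top}\ell,\quad\sigma\in[0,1],
$$
where $Q$ has singular values in $[1/\chi,1]$. These functions are at least $c_0\chi^{-6}$ at $(t_0,\ell_0)$, and they are $C$-Lipschitz on the complex unit ball about that point. Thus, $H$ extends holomorphically, with $|H|\leq C$, to the complex ball of radius $r_0=c_0\chi^{-6}$. By Cauchy's estimates, its second and third derivatives have norms at most $M=Cr_0^{-3}$ on the ball of radius $r_0/2$. We take $M\geq1/r_0\geq1$.

Let $J=\nabla_\ell^2H(t_0,\ell_0)$. Convexity of $\omega$ gives $J\succeq I$. Set $r_1=1/(4M)$ and $r_2=r_1/(2M)$. For complex $t$ with $|t-t_0|\leq r_2$, consider the map
$$
\ell\mapsto\ell-J^{-1}\nabla_\ell H(t,\ell)
$$
on the ball $|\ell-\ell_0|\leq r_1$. Its derivative has norm at most $M(r_1+r_2)\leq1/2$, and it moves $\ell_0$ by at most $Mr_2=r_1/2$. It is therefore a contraction of that ball. Its fixed point is a uniform limit of holomorphic functions of $t$. For real $t\in[0,1]$, the fixed point is real, and so it minimizes $H(t,\cdot)$. Consequently, $\rho^2$ extends holomorphically to $|t-t_0|<r_2$, where it is bounded by $C$. Note that $1/r_2\leq C\chi^{36}$.

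\emph{Algorithm.} Divide $[0,1]$ into $O(1/r_2)$ rational intervals of length at most $r_2/5$. At each midpoint, compute $\rho$ to accuracy $\mu/4$. If an estimate is at most $3\mu/4$, then $\rho\leq\mu$ there, and we report that the instance is unsafe. Otherwise, the analyticity bound holds at every midpoint. On each interval, interpolate $\rho^2$ at $l$ equally spaced nodes. By Cauchy's estimates and the interpolation remainder formula, the error is at most $C(2/9)^l$. The Lebesgue constant of these nodes is at most $2^l$, so node values of accuracy $8^{-l}$ give a total error of at most $C4^{-l}$. Take $l=O(\log(2/\eps))$, and minimize the resulting rational polynomials by isolating the roots of their derivatives. This gives $\min\rho^2$ to the required accuracy.

It remains to evaluate $\rho$ at rational times. By Lemma \ref{lem:GLS}, it suffices to evaluate $\omega$, whose only non-elementary term is an integral of the form $\int_0^t|Q^\top\e^{\sigma A^\top}\ell|\dd\sigma$. For $\ell\neq0$, the square of the integrand is entire in $\sigma$, is at least $c_0\chi^{-2}|\ell|^2$ on $[0,1]$, and is $C|\ell|^2$-Lipschitz within distance one of that interval. The integrand is thus holomorphic and bounded by $C|\ell|$ within distance $c_0\chi^{-2}$ of $[0,1]$. The same piecewise interpolation evaluates the integral in time polynomial in $\chi$, the length of the data, and the number of bits requested.
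\end{proof}

\end{document}
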